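# The Critical Speed of Mesh Refinement in the Prox-Regularization of Incorrect Signorini Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative prox-regularization makes one proximal step, with a fixed parameter, on each of a sequence of finite element meshes. Its convergence theory requires the mesh sizes $h_i$ to decrease fast enough. We ask how fast they may decrease before the iterates fall behind. We treat the scalar Signorini problem with more than one solution on a convex polygon $\Omega$ with least angle $\alpha$. The load is in $L_2$, the obstacle is in $H^2$, the meshes are quasi-uniform with comparable successive sizes, and the auxiliary problems are solved accurately enough. Then no minimal speed of refinement is needed for convergence, and the error is $O(h_i)$ whenever $\limsup(\log^2h_i-\log^2h_{i-1})<\alpha/|\Omega|$. This constant cannot be increased. If the least solution touches the obstacle at finitely many points and with finite orders, we compute the critical speed $\gamma$ of the individual problem. Above it, for sufficiently fine meshes and an open set of starting points, the error is $\exp(-\sqrt{(\gamma+o(1))i})$. Analogues without sharp constants hold for an elastic polygon in a rigid cavity, provided some $H^2$ solution is free of contact and, for the lower bound, the clearance is strongly convex.

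**Key words.** Proximal point method, semicoercive variational inequalities, finite elements, exact convergence rates, logarithmic capacity.

**AMS Subject Classification.** Primary: 65K15; Secondary: 49J40, 65N30.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, area $|\Omega|$ and least interior angle $\alpha$. For $f\in L_2(\Omega)$ and $\omega\in H^2(\Omega)$, the scalar Signorini problem reads

$$J(u)=\frac12\int_\Omega|\nabla u|^2-\int_\Omega fu\to\inf,\qquad u\in K_0=\{u\in H^1(\Omega):u\ge\omega\text{ on }\Gamma\}.\tag{1}$$

Its solution set $U^0$ has more than one element precisely when $\int_\Omega f=0$, and we study this incorrect case. The solutions are then those solutions of the Neumann problem which lie above $\omega$ on $\Gamma$. They form a ray $\{u_{\min}+t:t\ge0\}$.

For problems of this kind Kaplan and Tichatschke (1993) proposed the process

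$$\bar u^i=\arg\min\{J(u)+\|u-u^{i-1}\|^2:u\in K_i\},\qquad\|u^i-\bar u^i\|\le\varepsilon_i,\tag{2}$$

where $\|\cdot\|$ is the $H^1$ norm and $K_i$ is a finite element approximation of $K_0$ with mesh size $h_i$. They prove strong convergence under regularity hypotheses and a summability condition which requires $\sum h_i^{1/2}<\infty$. For later variants see Kaplan and Tichatschke (1997) and Namm and Tkachenko (2010).

A summability condition bounds the speed of refinement from below. But steps on fine meshes are expensive, so the opposite question also matters: *how fast may the meshes be refined if $u^i$ is to have the accuracy $O(h_i)$ of its own mesh?*

Define the *speed* of a positive nonincreasing null sequence by

$$\operatorname{sp}\{t_i\}=\limsup_{i\to\infty}\,(\log^2t_i-\log^2t_{i-1}).$$

Thus $i^{-p}$ has speed $0$, $e^{-\sqrt{\beta i}}$ has speed $\beta$, and $2^{-i}$ has infinite speed. Under the conditions on meshes and tolerances in Assumption 4 below, Theorem 2 shows that the process converges however slowly $h_i$ tends to zero, and that

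$$\operatorname{sp}\{h_i\}<\frac{\alpha}{|\Omega|}\quad\Longrightarrow\quad\|u^i-\lim_ju^j\|=O(h_i).$$

On every convex polygon this implication is false with any larger constant, even for $f=0$ and affine $\omega$.

The reason is that the obstacle can lift an iterate lying at depth $s$ below $u_{\min}$ only through a small contact zone. If this zone has length about $s$ and lies in a corner of angle $\alpha$, its capacity is about $\alpha/\log(1/s)$. The restoring force is therefore weaker than linear by a logarithm.

The standard linear rates for the proximal method (Rockafellar, 1976; Luque, 1984) rest on quadratic growth of the functional, which fails in this situation. Zolotukhin, Namm and Pachina (2006) obtained linear rates for semicoercive inequalities, to our knowledge under load conditions which make the solution unique. Sharp rates for a different method, the Bregman proximal iteration for the obstacle problem, are due to Keith, Qin and Reyes Rivas (2026). We know of no earlier exact rate for (2) in the incorrect case, with or without discretization.

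## 2. The Homogeneous Process and Its Rate of Convergence

Let $V$ be a real Hilbert space with scalar product $(\cdot,\cdot)$. Let $a$ be a symmetric nonnegative bilinear form with finite-dimensional kernel $N$, and write $[v]=a(v,v)^{1/2}$. With $P$ the orthogonal projector onto $N^\perp$, suppose that

$$\mu^{-1}\|Pv\|\le[v]\le\mu\|Pv\|\qquad(v\in V).\tag{3}$$

This is the quadratic case of Condition $(*)$ of Kaplan and Tichatschke (1993).

Given closed convex sets $G_0,G_1,\dots$ with $0\in G_0$, we study the process

$$y^i=\arg\min\{\tfrac12[y]^2+\|y-y^{i-1}\|^2:y\in G_i\}\qquad(i=1,2,\dots).\tag{4}$$

In Section 3, (2) will be reduced to this form. Put

$$S=G_0\cap N,\qquad\rho(y)=\operatorname{dist}(y,S),\qquad c(y)=\rho(y-Py),\qquad E(s)=\frac{s^2}{\log(1/s)}.$$

Note that $\rho(y)^2=c(y)^2+\|Py\|^2$.

ASSUMPTION 1. *There is a nonincreasing null sequence $\eta_i\in[0,1]$ such that $(1-\eta_i)S\subset G_i$ and $(1-\eta_i)G_i\subset G_0$ for all $i\ge1$.*

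The next two assumptions involve a constant $\gamma>0$. Their $o$-terms are uniform as $s\to0$.

ASSUMPTION 2. *If $y\in G_0$ and $s=\rho(y)>0$, then $[y]^2\ge(\gamma-o(1))E(s)$.*

ASSUMPTION 3. *$S\ne N$, and there is a constant $M$ such that, for each $r\in N$ with $s=\rho(r)>0$ small enough, some $w_r\in G_0-r$ satisfies*

$$[w_r]^2\le(\gamma+o(1))E(s),\qquad\|w_r\|=o(s),\qquad\operatorname{dist}(r+w_r,G_i)\le M\eta_i\quad(i\ge1).$$

THEOREM 1. *Let Assumption 1 hold.*

(a) *The sequence (4) converges strongly to some $y^*\in S$.*

(b) *Under Assumption 2, if $\eta_i=O(t_i)$ and $\operatorname{sp}\{t_i\}<\gamma$, then $\|y^i-y^*\|=O(t_i)$.*

(c) *Under Assumption 3, for each $\beta>\gamma$ there are $\tau>0$ and an open ball $W$ with centre in $G_0$ having the following property. If $y^0\in W$ and $\eta_i\le\tau e^{-\sqrt{\beta i}}$ for all $i$, then*

$$\rho(y^i)\ge\exp\big(-\sqrt{(\gamma+o(1))i}\,\big).$$

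*Here $\tau$ and $W$ depend only on $a,G_0,\gamma,\beta,M$ and the family $\{w_r\}$.*

(d) *Let $G_i=G_0$ for all $i$, and let Assumptions 2 and 3 hold with the same $\gamma$. Then either $\|y^i-y^*\|=O(\theta^i)$ for some $\theta<1$, or $\|y^i-y^*\|=\exp(-\sqrt{(\gamma+o(1))i})$. The second case occurs for a nonempty open set of starting points.*

We need two lemmas. The second is the main tool for the lower bound. It compares the iterates with a nearly feasible point which is *twice as far* from $S$ as they are.

LEMMA 1. *For every $z\in G_i$,*

$$\|y^i-z\|^2+[y^i-z/2]^2\le\|y^{i-1}-z\|^2+\tfrac14[z]^2.$$

*Proof.* The optimality condition for (4) is $a(y^i,z-y^i)+2(y^i-y^{i-1},z-y^i)\ge0$. Its first term equals $\frac14[z]^2-[y^i-z/2]^2$. Its second term is at most $\|y^{i-1}-z\|^2-\|y^i-z\|^2$. ■

LEMMA 2. *For each $\delta\in(0,1/10]$ there is $\kappa_0=\kappa_0(\delta,\mu)>0$ with the following property. Write $c_i=c(y^i)$, and suppose that $c_j>0$ and $\|Py^j\|\le\delta c_j$. Let $r=y^j-Py^j$, let $r_0$ be its projection onto $S$, and put $\hat r=2r-r_0$, so that $\rho(\hat r)=2c_j$. Assume that $0<\kappa\le\kappa_0$ and that some $w\in V$ satisfies*

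$$[w]^2\le4\kappa c_j^2,\qquad\|w\|\le\delta^2c_j,\qquad\operatorname{dist}(\hat r+w,G_i)\le\kappa^2c_j\quad(i>j).\tag{5}$$

*Then there is an integer $n$ with $(1-\delta)\delta/\kappa\le n\le\delta/\kappa$ such that*

$$c_i\ge(1-\delta/2-4\delta^2)c_j\quad(j\le i\le j+n),\qquad\|Py^{j+n}\|\le\tfrac12\delta c_{j+n}.$$

*Proof.* By homogeneity we may take $c_j=1$. Put $z=\hat r+w$ and $D_i=\|y^i-z\|$, and choose $z_i\in G_i$ with $\|z_i-z\|\le\kappa^2$. We have $D_j\le\sqrt{1+\delta^2}+\delta^2$, so $D_j^2\le1+4\delta^2$. Moreover $\frac12[z_i]\le\sqrt\kappa+\mu\kappa^2/2$.

Apply Lemma 1 to $z_i$. As long as $D_{i-1}\le2$, and for small $\kappa_0$, we get

$$D_i^2+[y^i-z_i/2]^2\le D_{i-1}^2+\kappa+C(\mu)\kappa^2\le D_{i-1}^2+(1+\delta)\kappa.$$

By induction, for $j\le i\le j+\delta/\kappa$,

$$D_i^2+\sum_{l=j+1}^i[y^l-z_l/2]^2\le1+\delta+5\delta^2\le2.\tag{6}$$

For these $i$ it follows that

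$$c_i\ge\rho(\hat r)-\|y^i-\hat r\|\ge2-D_i-\delta^2\ge1-\delta/2-4\delta^2.$$

If $\kappa_0\le\delta^2/2$, the interval $[(1-\delta)\delta/\kappa,\delta/\kappa]$ contains at least $\delta^2/(2\kappa)$ integers. By (6), one of them, $n$, satisfies $[y^{j+n}-z_{j+n}/2]^2\le4\kappa/\delta^2$. Hence, for small $\kappa_0$,

$$\|Py^{j+n}\|\le\mu\big(2\sqrt\kappa/\delta+\sqrt\kappa+\mu\kappa^2/2\big)\le\delta/4\le\tfrac12\delta c_{j+n}.\qquad■$$

*Proof of Theorem 1.* (a) Since $S$ is convex and contains $0$, the sets $S_i=(1-\eta_i)S$ increase with $i$ and lie in $S$. Lemma 1 gives

$$\|y^i-z\|^2+[y^i]^2\le\|y^{i-1}-z\|^2\qquad(z\in S_j,\ i\ge j).\tag{7}$$

Taking $z=0$ shows that $\|y^i\|\le R:=\|y^0\|$ and $[y^i]\to0$. By (3), the sequence is relatively compact and its cluster points lie in $N$. They also lie in $G_0$, because $(1-\eta_i)y^i\in G_0$. Thus $\rho(y^i)\to0$.

Put $d_i=\operatorname{dist}(y^i,S_i)$. The projection of $y^i$ onto $S$ has norm at most $R$. Together with (7) this gives

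$$\rho(y^i)\le d_i\le\rho(y^i)+R\eta_i,\qquad d_{i+1}^2+[y^{i+1}]^2\le d_i^2,\qquad d_1\le\rho(y^0)+R\eta_1.\tag{8}$$

By (7) we also have $\|y^k-y^i\|\le2d_i$ for $k\ge i$. Hence $y^i\to y^*\in S$, and $\|y^i-y^*\|\le2d_i$.

(b) Choose $\theta\in(0,1)$ with $\operatorname{sp}\{t_i\}<\theta^3\gamma$, and put $L_i=\log(1/t_i)$. Since $L_i-L_{i-1}=(L_i^2-L_{i-1}^2)/(L_i+L_{i-1})$, there is $i_0\ge1$ such that

$$t_{i-1}^2\le(1+\theta^3\gamma/L_i)\,t_i^2\qquad(i>i_0).$$

After increasing $i_0$ we also have

$$[y]^2\ge\theta\gamma\rho(y)^2/L_i\qquad(y\in G_0,\ \rho(y)\ge t_i,\ i>i_0).\tag{9}$$

For $\rho(y)=t_i$ this follows from Assumption 2. It extends to $\rho(y)>t_i$ because $[\cdot]/\rho(\cdot)$ is constant along the segment from $y$ to its projection onto $S$, and this segment lies in $G_0$.

Take $\Lambda$ so large that $d_{i_0}\le\Lambda t_{i_0}$, $\theta\Lambda\ge1$ and $2R\eta_i\le(1-\theta)\Lambda t_i$ for all $i$. Suppose that $i>i_0$ is the first index with $d_i>\Lambda t_i$. The point $y=(1-\eta_i)y^i\in G_0$ then satisfies $\rho(y)\ge d_i-2R\eta_i\ge\theta d_i\ge t_i$. By (8) and (9),

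$$d_{i-1}^2\ge d_i^2+[y]^2\ge(1+\theta^3\gamma/L_i)\,d_i^2>\Lambda^2t_{i-1}^2,$$

a contradiction. So $d_i\le\Lambda t_i$ for all $i\ge i_0$.

(c) Now put $L_i=\log(1/c_i)$. For $\delta\in(0,1/10]$ define

$$\ell_\delta=-\log(1-\delta/2-4\delta^2),\qquad\gamma_\delta=\gamma\,\frac{(2+\ell_\delta)\ell_\delta(1+\delta)}{\delta(1-\delta)}.$$

Then $\gamma_\delta\to\gamma$ as $\delta\to0$.

We apply Lemma 2 with $\kappa=(1+\delta)\gamma/L_j$ and $w=w_{\hat r}$. By Assumption 3 there is $s_\delta\in(0,1/e)$ such that $0<c_j\le s_\delta$ implies $\kappa\le\kappa_0$ and the first two inequalities of (5). The third holds if

$$M\eta_{j+1}\le\gamma^2L_j^{-2}e^{-L_j}.\tag{10}$$

If also $\|Py^j\|\le\delta c_j$, Lemma 2 produces a block $j\le i\le j+n$ on which $L_i\le L_j+\ell_\delta$. Provided $c_{j+n}\le1$, we obtain

$$L_{j+n}^2\le L_j^2+(2+\ell_\delta)\ell_\delta L_j\le L_j^2+\gamma_\delta n.\tag{11}$$

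Fix $\beta'\in(\gamma,\beta)$ and $\delta_0$ such that $\gamma_\delta\le\beta'$ for $\delta\le\delta_0$. The open set

$$Q=\{y:\|Py\|<\delta_0c(y),\ \rho(y)<s_{\delta_0}/2\}$$

contains the point $r+w_r\in G_0$ when $\rho(r)>0$ is small. Let $W\subset Q$ be a ball about such a point on which $\log(1/c(y))$ is bounded above, say by $\bar L$.

Choose $\tau$ so small that two conditions hold. First, $\tau\sup_W\|y\|\le s_{\delta_0}/2$. By (8), this ensures $c_i\le s_{\delta_0}$ for all $i$. Second,

$$M\tau e^{-\sqrt{\beta j}}\le\gamma^2(\bar L^2+\beta'j)^{-1}\exp\big(-\sqrt{\bar L^2+\beta'j}\,\big)\qquad(j\ge0),$$

which is possible because $\beta>\beta'$. Then (10) holds whenever $L_j^2\le\bar L^2+\beta'j$. This last inequality is true for $j=0$, and (11) carries it from the beginning of a block to its end. We can therefore construct consecutive blocks indefinitely, starting with $\delta=\delta_0$.

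At the end of a block we have $\|Py^j\|\le\frac12\delta c_j$. So $\delta$ may be halved there as soon as $c_i\le s_{\delta/2}$ for all $i\ge j$. By (a) this happens infinitely often. Now (11) gives $L_j^2\le(\gamma+o(1))j$ at the ends of the blocks. Inside the block beginning at $j$ we have $L_i\le L_j+1$. Since $\rho(y^i)\ge c_i$, assertion (c) follows.

(d) Here we may take $\eta_i=0$, and the proof of (c) applies to every starting point in $Q$. If some iterate lies in $Q$, we obtain the lower bound of (c). The matching upper bound is (b) with $t_i=e^{-\sqrt{\gamma'i}}$ for all $\gamma'<\gamma$. The starting points for which some iterate lies in $Q$ form a nonempty open set, since the proximal mapping is continuous.

If no iterate lies in $Q$, then $\|Py^i\|\ge\delta_0c_i$ for large $i$. Hence $d_i^2\le(1+\delta_0^{-2})\mu^2[y^i]^2$, and (8) gives linear convergence. ■

REMARK 1. Lemma 1 is the usual three-point inequality, and it sharpens Lemma 2 of Kaplan and Tichatschke (1993) for quadratic functionals. They apply their lemma near the solution set to keep the iterates bounded. We apply it far from that set to keep them away from it. Property (7) is a form of Fejér* monotonicity (Behling et al., 2024).

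REMARK 2. Upper bounds lying between linear and power rates were derived from given non-Hölderian error bounds, in finite dimension, by Liu and Lourenço (2024). Part (b) is of this type, with moving sets. Part (d) parallels the slow–fast alternative of Ghisi, Gobbino and Haraux (2014) for semilinear parabolic equations. There the slow rates are powers, and the proof uses Dirichlet quotients.

## 3. Application to Signorini Problems

We consider two problems on the convex polygon $\Omega$. In both, $V=H^1(\Omega)^m$ carries its usual norm, and

$$J(u)=\tfrac12a(u,u)-F(u),\qquad K_0=\{u\in V:Bu\ge\omega\text{ on }\Gamma\}.$$

*The scalar problem* is (1) with $\int_\Omega f=0$. Here $m=1$, $Bu=u|_\Gamma$, and $N$ consists of the constants. The Neumann solutions lie in $H^2$ (Grisvard, 1985). We put $\hat u=u_{\min}+1$.

*The elastic problem* has $m=2$. Here $a$ is the form of linear elasticity with a constant positive definite tensor, $F\in V^*$, and $Bu=-u\cdot n$ with $n$ the outer normal. The kernel $N$ consists of the rigid motions. On each side of $\Omega$, $\omega$ is the trace of an $H^2$ function. We assume that there is a solution $\hat u\in H^2(\Omega)^2$ with $B\hat u>\omega$ on each closed side. This forces the load to be self-equilibrated.

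In both problems (3) holds, by the inequalities of Poincaré and Korn. Variation of $\hat u$ by smooth functions gives $F=a(\hat u,\cdot)$. We set

$$\psi=\omega-B\hat u,\qquad G_0=K_0-\hat u=\{y:By\ge\psi\}.$$

Then $\psi\le-\nu$ for some $\nu>0$, and $U^0=\hat u+S$. Thus $S$ is the feasible set of a linear semi-infinite system with the Slater point $0$.

Let $V_i$ be the space of continuous piecewise linear functions on the $i$-th triangulation, and let $I_i$ be the nodal interpolation operator. Put $K_i=\{u\in V_i:Bu\ge I_i\omega\text{ on each side}\}$. The triangulations need not be nested.

ASSUMPTION 4. *There are $q>0$ and a null sequence $\{h_i\}$ such that each triangle of the $i$-th mesh has diameter at most $h_i$ and contains a disc of radius $qh_i$, and*

$$qh_i\le h_{i+1}\le h_i\le\tfrac12,\qquad\sum_{j\ge i}\varepsilon_j\le h_i^2\qquad(i\ge1).$$

In the scalar problem the gap $g=u_{\min}-\omega$ is nonnegative on $\Gamma$ and has at least one zero there. We call the contact *finite* if $g$ has only finitely many zeros $x_1,\dots,x_p$ on $\Gamma$ and the limits

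$$k_l=\lim_{\Gamma\ni x\to x_l}\frac{\log g(x)}{\log|x-x_l|}$$

exist and are finite. Since $H^2$ functions are Hölder continuous with every exponent below $1$, we have $k_l\ge1$. Let $\alpha_l$ be the interior angle at $x_l$, which is $\pi$ if $x_l$ is not a vertex, and put

$$\gamma=\frac1{|\Omega|}\sum_{l=1}^p\alpha_lk_l.\tag{12}$$

THEOREM 2. *Apply (2) to the scalar problem, under Assumption 4.*

(a) *For every $u^0\in V$, the iterates converge strongly to some $u^*\in U^0$.*

(b) *If $\operatorname{sp}\{h_i\}<\alpha/|\Omega|$, then $\|u^i-u^*\|=O(h_i)$. If the contact is finite, $\operatorname{sp}\{h_i\}<\gamma$ suffices.*

(c) *Let the contact be finite and let $\beta>\gamma$. There are $\tau>0$ and an open ball with centre in $K_0$, depending only on the data, $q$ and $\beta$, with the following property. If $u^0$ lies in this ball and $h_i\le\tau e^{-\sqrt{\beta i}}$ for all $i$, then*

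$$\|u^i-u^*\|=\exp\big(-\sqrt{(\gamma+o(1))i}\,\big),\tag{13}$$

*and the same formula holds for $\operatorname{dist}(u^i,U^0)$.*

*For finite contact, the undiscretized process ($K_i=K_0$, $\varepsilon_i=0$) either converges at least linearly or obeys (13). The latter occurs for a nonempty open set of starting points.*

THEOREM 3. *Apply (2) to the elastic problem, under Assumption 4. The iterates converge strongly to some $u^*\in U^0$. There is $\gamma_0>0$, depending only on the data, such that $\operatorname{sp}\{h_i\}<\gamma_0$ implies $\|u^i-u^*\|=O(h_i)$.*

*Suppose in addition that the clearance $B\hat u-\omega$ is strongly convex on each side. Then there is a finite $\gamma_1\ge\gamma_0$ such that, for each $\beta>\gamma_1$ and for meshes and starting points restricted as in Theorem 2(c),*

$$\exp\big(-\sqrt{(\gamma_1+o(1))i}\,\big)\le\|u^i-u^*\|\le\exp\big(-\sqrt{(\gamma_0-o(1))i}\,\big).$$

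We shall use the standard interpolation estimates (Ciarlet, 1978)

$$\|v-I_iv\|\le Ch_i\|v\|_{H^2},\qquad\|v-I_iv\|_{L_b}\le Ch_i^{1+2/b}\|v\|_{H^2}\quad(2\le b\le\infty).\tag{14}$$

The next lemma collects classical facts about logarithmic capacity, with the constants we need. Part (ii) is a version of the discrete Sobolev inequality of Bramble, Pasciak and Schatz (1986).

LEMMA 3. (i) *Let $\Sigma$ be a sector with opening $\alpha'\le\pi$ and radius $R\le1$. Let $v\in H^1(\Sigma)$ satisfy $v\ge\zeta$ on the segment of length $t\le R$ which starts at the vertex and runs along one edge. Then*

$$\zeta\le\Big(\frac{\log(1/t)}{\alpha'}\Big)^{1/2}\|\nabla v\|_{L_2(\Sigma)}+C(\alpha',R)\|v\|_{H^1(\Sigma)}.$$

(ii) *For $v\in V_i$, $0<\sigma<1$ and $h_i\le t\le1$,*

$$\|v\|_{L_\infty}\le Ct^{-\sigma}\|v\|_{L_{2/\sigma}}+C\big(1+\log(t/h_i)\big)^{1/2}\|v\|.$$

(iii) *For small $t>0$ there are smooth functions $\chi_t\ge0$ on $\mathbb R^2$, equal to $1$ for $|x|\le t$ and to $0$ for $|x|\ge1$, such that*

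$$|\nabla\chi_t(x)|\le\frac{1+o(1)}{|x|\log(1/t)},\qquad\|\chi_t\|_{H^1}^2\le\frac C{\log(1/t)},\qquad\|\chi_t\|_{H^2}\le\frac Ct.$$

*Proof.* Let $\bar v(t)$ be the mean of $v$ over the arc of radius $t$ in $\Sigma$. The Cauchy–Schwarz inequality in polar coordinates gives

$$|\bar v(t')-\bar v(t)|\le\Big(\frac{\log(t'/t)}{\alpha'}\Big)^{1/2}\|\nabla v\|_{L_2(\Sigma)}\qquad(t\le t'\le R).\tag{15}$$

By the trace and Poincaré inequalities and scale invariance, the mean of $v$ over the segment in (i) differs from $\bar v(t)$ by at most $C(\alpha')\|\nabla v\|_{L_2(\Sigma)}$. Also $|\bar v(R)|\le C\|v\|_{H^1(\Sigma)}$. This proves (i).

Each $x\in\bar\Omega$ is the vertex of a sector in $\Omega$ of fixed opening and fixed radius $R$. The inverse inequality gives $|v(x)-\bar v(Rh_i/2)|\le Ch_i\|\nabla v\|_{L_\infty}\le C\|v\|$. By Hölder's inequality, $|\bar v(t')|\le Ct^{-\sigma}\|v\|_{L_{2/\sigma}}$ for some $t'\in(Rt/2,Rt)$. Now (15) yields (ii).

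For (iii), put $l=\log(1/t)$ and $\chi_t(x)=\Phi(\log(1/|x|))/l$. Here $\Phi$ is smooth, vanishes on $(-\infty,0]$, equals $l$ on $[l,\infty)$, and satisfies $0\le\Phi'\le1+o(1)$ and $|\Phi''|\le C$. The three bounds follow by differentiating and integrating in polar coordinates. ■

The following lemma converts the load, the changes of mesh and the inexactness of the steps into a uniformly small perturbation of the obstacle.

LEMMA 4. *Let Assumption 4 hold. There are $C_0$ and $\lambda\in(0,1)$, depending only on the data and $q$, with the following property. Put $\hat h_i=\max_{1\le j\le i}\lambda^{i-j}h_j$. For each sequence (2) there is a sequence (4), with sets $G_i=\{y\in V_i:By\ge\psi_i\}$, such that*

$$\|u^0-\hat u-y^0\|\le h_1^2,\qquad\|u^i-\hat u-y^i\|\le C_0\hat h_i,\qquad\|\psi_i-\psi\|_{L_\infty(\Gamma)}\le C_0\hat h_i\quad(i\ge1).$$

*Proof.* *Step 1: subtraction of an unconstrained process.* Put $\bar u^0=u^0$, $\xi^i=u^i-\bar u^i$ and $z^0=\hat u-\sum_j(I-P)\xi^j$. Define $z^i\in V_i$ by

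$$a(z^i-\hat u,v)+2(z^i-z^{i-1}-\xi^{i-1},v)=0\qquad(v\in V_i).\tag{16}$$

Subtract (16) from the variational inequality for $\bar u^i$. This shows that $y^i=\bar u^i-z^i$ satisfies (4) with $G_i=K_i-z^i$, that is, with $\psi_i=I_i\omega-Bz^i$. The estimate for $y^0$ is immediate. By (14), it remains to bound $e^i=z^i-\hat u$ by $C\hat h_i$ in $V$ and in $L_\infty$.

*Step 2: a recursion for the error.* Let $b=a+2(\cdot,\cdot)$, with norm $\|\cdot\|_b$. Let $R_i$ be the $b$-orthogonal projector onto $V_i$, and define $T$ by $b(Tv,\cdot)=2(v,\cdot)$. The operator $T$ is $b$-symmetric, nonnegative and equal to the identity on $N$. The projector $P$ is also $b$-orthogonal. It commutes with $T$ and, since $N\subset V_i$, with $R_i$. By (3), $\|TP\|_b\le2/(2+\mu^{-2})<1$.

Equation (16) says that $z^i=R_i(\hat u+T(e^{i-1}+\xi^{i-1}))$. Hence $(I-P)e^i=-\sum_{j\ge i}(I-P)\xi^j$, which has norm at most $h_i^2$. For $p^i=Pe^i$ and $v^i=TP(p^{i-1}+\xi^{i-1})$ we get $p^0=0$ and

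$$p^i=R_iv^i-(I-R_i)\hat u=v^i-(I-R_i)(\hat u+v^i).\tag{17}$$

*Step 3: contraction in a weaker norm.* The forms $b$ and $(\cdot,\cdot)$ have constant coefficients, so they are bounded on $H^{1+\sigma}\times H^{1-\sigma}$ for $|\sigma|<1/2$. We use the theorem of Shneiberg (1974): if a bounded operator between two complex interpolation scales is invertible at one interior parameter, then it is invertible at all nearby parameters. Thus $b$ induces isomorphisms $H^{1+\sigma}\to(H^{1-\sigma})^*$ for $|\sigma|\le\sigma_1$, with some $\sigma_1\in(0,1/2)$.

It follows that $T$ is bounded on $H^{1-\sigma_1}$. So is $P$, because $N$ consists of smooth functions. Interpolating between $(V,\|\cdot\|_b)$ and $H^{1-\sigma_1}$, we find $\sigma\in(0,\sigma_1)$, $\theta\in(0,1)$ and an equivalent norm $\|\cdot\|_*$ on $H^{1-\sigma}$ such that $TP$ has norm at most $\theta$ for both $\|\cdot\|_b$ and $\|\cdot\|_*$. The isomorphism for this $\sigma$ also gives, by the Aubin–Nitsche argument,

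$$\|(I-R_i)v\|_*\le Ch_i^\sigma\|(I-R_i)v\|.$$

Since $\|\xi^{i-1}\|\le Ch_i^2$, the two forms of (17) yield

$$\|p^i\|_b\le\theta\|p^{i-1}\|_b+Ch_i,\qquad\|p^i\|_*\le\theta\|p^{i-1}\|_*+Ch_i^\sigma(h_i+\|p^{i-1}\|_b).$$

Put $\vartheta=\theta^{1/3}$ and $\bar h_i=\max_{j\le i}\vartheta^{i-j}h_j$. Then $h_i\le\bar h_i$ and $\bar h_{i-1}\le\bar h_i/\vartheta$. Induction gives $\|p^i\|_b\le C\bar h_i$ and $\|p^i\|_*\le C\bar h_i^{1+\sigma}$. The same bounds hold for $e^i$.

*Step 4: the uniform estimate.* Apply Lemma 3(ii) to $z^i-I_i\hat u$ with $t=\bar h_i$. By (14) and the embedding $H^{1-\sigma}\subset L_{2/\sigma}$,

$$\|e^i\|_{L_\infty}\le C\bar h_i\big(1+\log(\bar h_i/h_i)\big)^{1/2}.$$

If $\bar h_i=\vartheta^{i-j}h_j$, then $\bar h_i/h_i\le q^{j-i}$. The right-hand side is therefore at most $C\vartheta^{i-j}(1+i-j)^{1/2}h_j\le C'\hat h_i$, with $\lambda=\sqrt\vartheta$. ■

*Proof of Theorems 2 and 3.* The sequence $\hat h_i$ is nonincreasing and tends to zero. If $t_i>0$ and $t_i/t_{i-1}\to1$, then $\sup_{j\le i}\lambda^{i-j}t_j/t_i<\infty$, and so

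$$\sup_i\hat h_i/t_i\le C\sup_ih_i/t_i,\tag{18}$$

with $C$ depending only on $\lambda$ and $\{t_i\}$. This applies to every sequence of finite speed. We now check the assumptions of Section 2 for the sets of Lemma 4.

*Assumption 1.* Put $\eta_i=C_0\hat h_i/\nu$ and suppose that $\eta_i\le1$. Since $\psi\le-\nu$,

$$(1-\eta_i)\psi\ge\psi+\nu\eta_i\ge\psi_i,\qquad(1-\eta_i)\psi_i\ge(1-\eta_i)\psi-\nu\eta_i\ge\psi.$$

As $N\subset V_i$, both inclusions follow. They hold for all large $i$, and for all $i$ if $h_1$ is small.

*Assumption 2.* Let $y\in G_0$ with $s=\rho(y)\to0$, and put $L=\log(1/s)$, $v=Py$, $r=y-v$. It suffices to consider sequences along which $[y]^2=O(E(s))$. Then $\|v\|=o(s)$ and $\rho(r)\sim s$. Define

$$\zeta=\max_\Gamma(\psi-Br)>0.\tag{19}$$

In the scalar problem, $\zeta=\rho(r)/|\Omega|^{1/2}$ and $v\ge\zeta-g$ on $\Gamma$. Suppose that the contact is finite. Choose $R\le1$ so that the parts $\Sigma_l$ of $\Omega$ within distance $R$ of $x_l$ are disjoint sectors. For fixed $\delta>0$, we have $g=o(s)$ within distance $s^{(1+\delta)/k_l}$ of $x_l$. Lemma 3(i) gives

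$$\|\nabla v\|_{L_2(\Sigma_l)}^2\ge(1-o(1))\frac{\alpha_lk_l\,\zeta^2}{(1+\delta)L}.$$

Summing over $l$ and letting $\delta\to0$, we obtain Assumption 2 with the constant (12). For an arbitrary obstacle, use just one zero of $g$. By Hölder continuity, $g=o(s)$ within distance $s^{1+\delta}$ of it. The angle there is at least $\alpha$, so the same argument gives the constant $\alpha/|\Omega|$.

In the elastic problem, $S$ is bounded. Indeed, let $r'$ be a rigid motion with $r'\cdot n\le0$ on $\Gamma$. Since $\operatorname{div}r'=0$, we have $r'\cdot n=0$ on $\Gamma$. Then $r'$ vanishes at all vertices, so $r'=0$.

Thus the points $r$ under consideration are uniformly bounded. Since $\nu r/(\nu+\zeta)\in S$, we have $\rho(r)\le C\zeta$. The functions $\psi-Br$ are uniformly Hölder continuous with exponent $3/4$ on each side. Hence $Bv\ge\zeta-o(s)$ on a boundary segment of length $s^2$ which starts at a maximum point in (19) and points towards the farther end of its side. This segment lies on an edge of a sector in $\Omega$ of fixed opening and radius. Lemma 3(i), applied to $-v\cdot n$ with $n$ the normal of that side, gives $s\le C\sqrt L\,\|v\|$ for small $s$. By (3), Assumption 2 holds with some $\gamma_0>0$.

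*Assumption 3.* There is an affine function $\phi$ with $B\phi\ge1$. In the scalar problem take $\phi=1$. In the elastic problem take a large multiple of $x_0-x$, with $x_0\in\Omega$. If $r+w\in G_0$ and $\|w\|_{H^2}\le C$, then (14) shows that $r+I_iw+C'\hat h_i\phi\in G_i$ for a suitable $C'$. So the distance condition holds, with $M$ depending only on the data and $q$, as soon as the $w_r$ are bounded in $H^2$.

Let $r\in N$ with $s=\rho(r)>0$ small, and define $\zeta$ by (19). In the scalar problem with finite contact, the set $\{g<\zeta\}$ is covered by discs about the $x_l$ with radii $t_l=\zeta^{1/k_l+o(1)}$. Since $k_l\ge1$, we may take $t_l\ge\zeta$. Put

$$w_r=\zeta\sum_l\chi_{t_l}(\cdot-x_l).$$

Then $r+w_r\in G_0$, $\|w_r\|=o(s)$ and $\|w_r\|_{H^2}\le C$. As $\Omega$ lies in a cone of opening $\alpha_l$ with vertex $x_l$, the $l$-th term contributes at most $(\alpha_l+o(1))\zeta^2/\log(1/t_l)$ to $[w_r]^2$. The mixed terms are $O(\zeta^2/\log^2\zeta)$, because $|x-x_l|^{-1}|x-x_{l'}|^{-1}$ is integrable for $l\ne l'$. Hence $[w_r]^2\le(\gamma+o(1))E(s)$, with $\gamma$ from (12).

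In the elastic problem with strongly convex clearance, $\psi-Br$ is strongly concave on each side, uniformly in $r$, because $Br$ is affine there. It is also bounded above by $\zeta\le Cs$. So on each side it is positive only on an interval of length at most $t=C'\sqrt s$. Choose a point $x_l$ in each such interval and put $w_r=\zeta\phi\sum_l\chi_t(\cdot-x_l)$. Then $r+w_r\in G_0$, $\|w_r\|^2\le CE(s)$ and $\|w_r\|_{H^2}\le C$. Assumption 3 therefore holds with some finite $\gamma_1\ge\gamma_0$.

*Conclusion.* Discard finitely many indices so that Assumption 1 holds. Theorem 1(a) and Lemma 4 give $u^i\to u^*=\hat u+y^*\in U^0$. Theorem 1(b) with $t_i=h_i$, together with (18), gives the estimates $O(h_i)$.

Now let $h_i\le\tau e^{-\sqrt{\beta i}}$ with $\tau$ small. By (18), $\eta_i\le C\tau e^{-\sqrt{\beta i}}$ for all $i$. Let $W$ be the ball of Theorem 1(c). If $u^0-\hat u$ lies in the concentric ball of half the radius, then $y^0\in W$ by Lemma 4. The lower bounds follow from Theorem 1(c) and

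$$\|u^i-u^*\|\ge\operatorname{dist}(u^i,U^0)\ge\rho(y^i)-C_0\hat h_i,$$

where the last term is negligible because $\beta$ exceeds $\gamma$, respectively $\gamma_1$. The upper bounds follow from Theorem 1(b) with $t_i=e^{-\sqrt{\gamma'i}}$, for all $\gamma'$ below $\gamma$, respectively $\gamma_0$. The statement on the undiscretized process is Theorem 1(d) for $y^i=u^i-\hat u$. ■

EXAMPLE 1. Let $f=0$, and let $\omega$ be an affine function whose maximum over $\bar\Omega$ is attained only at a vertex with the least angle. Then $u_{\min}=\max\omega$, the gap has a single zero of order $1$, and $\gamma=\alpha/|\Omega|$. For $\beta>\gamma$ and small $\tau$, the sequence $h_i=\tau e^{-\sqrt{\beta i}}$ has speed $\beta$. For an open set of starting points, (13) becomes

$$\|u^i-u^*\|=h_i^{\sqrt{\gamma/\beta}+o(1)}.$$

So the constant $\alpha/|\Omega|$ cannot be increased. For $h_i=\tau2^{-i}$, which makes $\sum h_i^{1/2}$ finite, (13) shows that the error is not $O(h_i^\delta)$ for any $\delta>0$.

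EXAMPLE 2. Let $\Omega$ be the unit square, and subdivide an initial triangulation regularly, so that level $l$ has mesh size proportional to $2^{-l}$. Use level $\lceil\sqrt{\beta i}/\log2\rceil$ at step $i$, with $\varepsilon_i=0$. Assumption 4 holds with $h_i$ proportional to $e^{-\sqrt{\beta i}}$, if the initial mesh is fine enough. Level $l$ is used asymptotically $Al$ times, where $A=2\log^22/\beta$.

The critical speed $\pi/2$ corresponds to $A=4\log^22/\pi=0.6117\ldots$. Thus about $0.62\,l$ steps on level $l$ give the error $O(h_i)$ for all data of the scalar problem. About $0.61\,l$ steps do not, for the data and starting points of Example 1 and a sufficiently fine initial mesh.

REMARK 3. The proofs use no regularity of the solutions of the regularized problems, in contrast with Theorem 3 of Kaplan and Tichatschke (1993). This matters because, for a finite element function $u^{i-1}$, the $H^1$ scalar product $(u^{i-1},\cdot)$ is in general not an $L_2$ load. On the other hand, we have used that $J$ is evaluated exactly, that the proximal parameter is fixed, and that some solution is free of contact. In the scalar problem the last property is a consequence of non-uniqueness. In elasticity it excludes bodies pressed against the obstacle. We have not decided the borderline case $\operatorname{sp}\{h_i\}=\gamma$.
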